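# When Is Federated Conformal Prediction Valid on Overlapping Groups?

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-conditional federated conformal prediction (GC-FCP) adds one test point to a weighted quantile regression, where it stands in for one unseen point from each of $K$ clients. We ask for which patterns of overlap this substitution is sound. Under within-client exchangeability, GC-FCP is valid for all federations **if and only if the membership vectors of the atoms are unimodular**. Intervals and pairs of hierarchies pass this test. Three groups in general position do not, even with two i.i.d. clients, so the guarantee stated for GC-FCP needs this further hypothesis. For $d$ groups, the factor by which the test weight must be inflated lies between $\kappa/d$ and $\kappa$, where $\kappa$ is the circuit imbalance of the membership vectors. Over all group families, the worst-case miscoverage at nominal level $\alpha$ is exactly $\min\{1,K\alpha\}$. We also give a protocol that is valid for every family, loses no coverage to sketching, and has an overcoverage bound that does not grow with $K$.

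## 1 Introduction

The appeal of conformal prediction (CP) is that its coverage holds at finite sample sizes, assuming only exchangeability (Vovk et al., 2005). When the calibration data belong to $K$ clients with different distributions, exchangeability survives only within each client.

For marginal coverage this difficulty is well understood. *Federated CP* (Lu et al., 2023) reserves room for one unseen score per client. Bhattacharyya and Barber (2024) showed that a correction equal to the largest single sample weight suffices. For overlapping groups and exchangeable data, *CondCP* (Gibbs et al., 2025) fits a quantile regression on group indicators after adding the test point, and Bairaktari et al. (2025) allow label-dependent groups. One can also calibrate each group separately and take a union (Barber et al., 2021; Aldirawi and Guo, 2026), but the resulting overcoverage need not vanish.

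Wen et al. (2026) combined the two lines of work. Their *GC-FCP* runs CondCP with client-dependent weights, gives the test point the total weight of the $K$ unseen points, and compresses the scores atom by atom. With a single threshold this is safe, since no unseen point can raise the threshold more than a point at infinity. With overlapping groups, an unseen point in one atom also moves the thresholds of other atoms, and it may do so with leverage. To our knowledge, it has not been asked which overlap patterns permit such leverage, or how much coverage it costs.

Our contributions are as follows.

- We prove that GC-FCP is valid for all exchangeable federations exactly when the group family is unimodular. For every other family, we determine the necessary test weight up to a factor $d$ (Theorem 4.1).
- We show that the worst-case miscoverage over all families is $\min\{1,K\alpha\}$ (Theorem 4.2). With two balanced i.i.d. clients and $O(\log n)$ groups, the deficit can be of order $1/\sqrt{n\log n}$ (Theorem 4.3).
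- We propose *circuit-weighted FCP* (CW-FCP), which has coverage at least $1-\alpha$ even after compression. On unimodular families, it reduces the sampling part of the test weight from order $K/n$ to $2/n$ (Theorem 5.1).

## 2 Problem Setting

Client $k\in[K]$ has a mixture weight $\pi_k>0$ and points $Z_{i,k}=(X_{i,k},Y_{i,k})$ for $1\le i\le n_k+1$, where $n_k\ge1$. The first $n_k$ points of each client form the calibration set $\mathcal D$, and the last one is *held out*. The test point $(X,Y)$ is the held-out point of a client drawn independently from $\pi$. We write $n=\sum_k n_k$.

A federation is **exchangeable** if the law of the array is unchanged by permuting the points of any one client. This is the partial exchangeability behind federated CP, and the validity argument of Wen et al. invokes nothing more. A federation is **i.i.d.** if all points are independent and those of client $k$ share a law $P_k$.

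Let $\mathcal G$ be a family of $d$ groups that cover $\mathcal X$, and let $\Phi(x)=(\mathbf 1\{x\in G\})_{G\in\mathcal G}$. The *atoms* are the nonempty level sets of $\Phi$. We write $\Phi_A$ for the value of $\Phi$ on atom $A$, $\mathcal A_G$ for the set of atoms inside $G$, and $p_G=\mathbb P(X\in G)$.

Throughout, $\alpha\in(0,1/2]$. A set predictor $\mathcal C$ is **valid** for a federation if

$$\mathbb P(Y\notin\mathcal C(X),\ X\in G)\le\alpha\,p_G\qquad\text{for all }G\in\mathcal G. \tag{1}$$

The score $s(x,y)$ is fixed and arbitrary. Counterexamples use $\mathcal Y=\mathbb R$ and $s(x,y)=y$.

## 3 Preliminaries

**Augmented quantile regression:** A *weighted sample* is a finite list of triples $(w_i,A_i,s_i)$, each consisting of a positive weight, an atom and a score. Let $V=\{(\beta^\top\Phi_A)_A:\beta\in\mathbb R^d\}$. A *fit* is any $\theta\in V$ that minimizes

$$\sum_i w_i\big[(1-\alpha)(s_i-\theta_{A_i})_++\alpha(\theta_{A_i}-s_i)_+\big].$$

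To test a label $y$ at a covariate $x\in A$, we append $(w,A,s(x,y))$ to the sample, compute a fit, and accept $y$ if $s(x,y)\le\theta_A$. We call $w$ the *test weight*. All results below, positive and negative, hold for every measurable choice among fits.

**GC-FCP:** Let $\lambda_k=\pi_k/(n_k+1)$ and $\Lambda=\sum_k\lambda_k$. For $t\ge1$, the rule GC-FCP$(t)$ gives weight $\lambda_k$ to each calibration point of client $k$ and uses $w=t\Lambda$. The uncompressed method of Wen et al. is GC-FCP$(1)$.

**Multipliers:** By linear programming duality, every weighted sample has a *multiplier* $\eta\in[-\alpha,1-\alpha]^{\text{sample}}$ such that, for every fit $\theta$,

$$\sum_iw_i\eta_i\Phi_{A_i}=0,\qquad s_i>\theta_{A_i}\Rightarrow\eta_i=1-\alpha,\qquad s_i<\theta_{A_i}\Rightarrow\eta_i=-\alpha. \tag{2}$$

Conversely, an $\eta$ in this box that satisfies (2) for one $\theta\in V$ is a multiplier. With $u_i=\eta_i+\alpha\in[0,1]$, coordinate $G$ of (2) reads

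$$\sum_{i:A_i\subseteq G}w_iu_i=\alpha\sum_{i:A_i\subseteq G}w_i. \tag{3}$$

The use of these multipliers to prove coverage is due to Gibbs et al. (2025).

**Circuit imbalance:** Define

$$\kappa=\max\Big\{|c_j|:\ \Phi_B=\sum_jc_j\Phi_{E_j},\ \ B,E_j\text{ atoms},\ \ (\Phi_{E_j})_j\text{ linearly independent}\Big\}.$$

This is the circuit imbalance of linear programming (Dadush et al., 2020; Ekbatani et al., 2021, Proposition 3.1). Cramer's rule and Hadamard's inequality give $1\le\kappa\le d^{d/2}$. We call $\mathcal G$ **unimodular** if $\kappa=1$.

A totally unimodular membership matrix has $\kappa=1$. This includes intervals of an ordered set, and unions of two laminar families, such as two partitions or two hierarchies (Schrijver, 1986, 2003). Every family in the experiments of Wen et al. is of one of these forms.

Three groups with all seven atoms present, as in their Figure 2, are not unimodular. Naming atoms by their membership vectors, we have

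$$\Phi_{110}=2\Phi_{111}-\Phi_{101}-\Phi_{011}. \tag{4}$$

## 4 Coverage Guarantees of GC-FCP

### 4.1 A Comparison Lemma

For a weighted sample $\mathcal S$, put $\psi_B(\tau)=\sum_{i:A_i=B}w_i(\mathbf 1\{s_i>\tau\}-\alpha)$, and define

$$\operatorname{dist}(\mathcal S,\mathcal S')=\sum_B\sup_\tau|\psi_B(\tau)-\psi'_B(\tau)|.$$

Adding one point of weight $a$ moves a sample by at most $(1-\alpha)a$.

**Lemma 4.1 (Comparison).** *Suppose that $\operatorname{dist}(\mathcal S,\mathcal S')\le\Delta$, $a>0$ and $(1-\alpha)(w-a)\ge\kappa\Delta$. Fix an atom $A$ and a score $s$. Let $\eta$ be a multiplier for $\mathcal S\cup\{(a,A,s)\}$, with the added point indexed by $0$, and let $\theta'$ be a fit for $\mathcal S'\cup\{(w,A,s)\}$.*

*(a) If $s>\theta'_A$, then $u_0=1$.*

*(b) If $s\le\theta'_A$, then $\sum_{i\in\mathcal S:\,A_i=A,\ s_i<s}w_iu_i\le2(1-\alpha)(w-a)$.*

*Proof:* See Appendix A.1.

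Thus extra test weight can compensate for changes anywhere in the sample, at an exchange rate of $\kappa$. The proof is a proximity argument in the tradition of Cook et al. (1986) and, for networks, Granot and Veinott (1985).

### 4.2 Validity and Unimodularity

**Theorem 4.1 (Characterization).** *Let $\mathcal G$ be any family of $d$ groups.*

*(i) If $t\ge\kappa$, then GC-FCP$(t)$ is valid for every exchangeable federation.*

*(ii) If $\kappa>1$, then GC-FCP$(1)$ is invalid for some exchangeable federation of two independent clients.*

*(iii) If $1\le t<\kappa/d$, then GC-FCP$(t)$ is invalid for some i.i.d. federation of two clients.*

*(iv) If $\alpha<1/2$ and $\mathcal G$ consists of three groups with seven atoms, then GC-FCP$(1)$ is invalid for some i.i.d. federation of two clients.*

*In particular, GC-FCP is valid for all exchangeable federations if and only if $\mathcal G$ is unimodular.*

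*Proof:* See Appendices A.2 and B.2.

Part (iv) contradicts Theorem 4.1 of Wen et al. within their own sampling model. It also contradicts their Theorem 5.1 for large compression parameter $\delta$, since every T-Digest cluster is then a singleton. The gap is at step (a) of their Appendix A.1. That step exchanges the test point with a point of one client while keeping the fit fixed, although the fit contains $K$ copies of the test point. Part (i) supplies a proof of their uncompressed guarantee for unimodular families.

### 4.3 The Size of the Failure

**Theorem 4.2 (Worst-case miscoverage).** *Fix $K\ge2$ and $t\ge1$. Over all finite families $\mathcal G$, exchangeable federations of $K$ clients, and groups $G\in\mathcal G$ with $p_G>0$, the rule GC-FCP$(t)$ satisfies*

$$\sup\ \mathbb P(Y\notin\mathcal C(X)\mid X\in G)=\min\{1,K\alpha\}.$$

*Proof:* See Appendices A.2 and B.3.

At nominal coverage $0.9$, ten clients can therefore bring the coverage of a group arbitrarily close to zero. No constant inflation of the test weight prevents this. To be valid for all families, the rule must be run at the Bonferroni level $\alpha/K$.

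That construction uses rare groups and unequal weights. The next result uses neither.

**Theorem 4.3 (Balanced i.i.d. clients).** *There is a constant $c=c(\alpha)>0$ such that the following holds for all large $N$. For some family of $O(\log N)$ groups, some i.i.d. federation with $K=2$, $n_1=n_2=N$ and $\pi_1=\pi_2=1/2$, and some group with $p_G=1/4$, the rule GC-FCP$(1)$ satisfies*

$$\mathbb P(Y\in\mathcal C(X)\mid X\in G)\le1-\alpha-\frac{c}{\sqrt{N\log N}}.$$

*Proof:* See Appendix B.4.

Hence no bound on the deficit of the form $\operatorname{poly}(d,K)/n$ holds in general.

## 5 Circuit-Weighted Federated Conformal Prediction

Even on unimodular families, GC-FCP pays for $K$ unseen points. If $\Lambda>\alpha$, then (3) shows that it rejects no label at all. This happens whenever every client has fewer than $1/\alpha-1$ points. Lemma 4.1 lets us pay for a single swap instead, and also for the sketching error.

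Give each calibration point of client $k$ the weight $\nu_k=\pi_k/n_k$, and let $\nu=\max_k\nu_k$. An *$\varepsilon$-coreset* is any weighted sample within distance $\varepsilon$ of this one.

A T-Digest (Dunning and Ertl, 2019) with parameter $\delta\ge2$ preserves total weight and changes the normalized CDF by at most $\sin(\pi/\delta)$ (Wen et al., 2026, Lemma 5.1). Compressing each atom once at the clients and once at the server therefore gives $\varepsilon=2\sin(\pi/\delta)$.

> **Algorithm 1: CW-FCP**
>
> **Input:** $\mathcal D$, $\mathcal G$, $\pi$, $\alpha$, $\delta$, and $\kappa$ or an upper bound on it.
>
> 1. *Clients:* Client $k$ sends one digest per active atom, built with weights $\nu_k$.
> 2. *Server:* Merge the digests atom by atom into an $\varepsilon$-coreset.
> 3. *Server:* Run augmented quantile regression on the coreset with test weight
> $$w=(1+\kappa)\nu+\frac{\kappa\varepsilon}{1-\alpha}.$$

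**Theorem 5.1 (Two-sided guarantee for CW-FCP).** *For every family $\mathcal G$, every exchangeable federation and every method of forming an $\varepsilon$-coreset, CW-FCP is valid. If the calibration scores are almost surely distinct, then every group with $p_G>0$ satisfies*

$$1-\alpha\ \le\ \mathbb P(Y\in\mathcal C(X)\mid X\in G)\ \le\ 1-\alpha+\frac{2w\,|\mathcal A_G|}{p_G}.$$

*Proof:* See Appendix A.3.

The swap in the proof is that of Bhattacharyya and Barber (2024, Theorem 4.1), who treat a single threshold. Lemma 4.1 is what carries it over to overlapping groups and to coresets.

**Overcoverage:** Take $\pi_k=n_k/n$. For intervals or two partitions, $\kappa=1$ and $|\mathcal A_G|\le2d$. The excess coverage is then $O(d(1/n+1/\delta)/p_G)$, even with one point per client. The corresponding bound stated by Wen et al. has $K/n$ in place of $1/n$, and their lower bound is $1-\alpha-\sin(\pi/\delta)$.

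**Communication overhead:** The messages have the same size as those of GC-FCP. A unimodular family has at most $d(d+1)/2$ atoms (Heller, 1957), so each client sends $O(\delta d^2)$ numbers. The condition that makes GC-FCP valid thus also rules out exponentially many atoms.

## 6 Examples

In place of simulations, we give two examples that can be checked by hand.

### 6.1 Three Groups

Let $\alpha=0.1$, and consider the atoms $B=110$, $E_1=111$, $E_2=101$ and $E_3=011$ of (4). Two clients independently shuffle the following lists.

| Client | $\pi_k$ | Points in $B$ | Other points |
|---|---|---|---|
| 1 | $400/3733$ | 36 with score $5$ | scores $0$ and $1$ in each of $E_2,E_3$ |
| 2 | $3333/3733$ | 3150 with score $-5$ | 183 distinct scores in $[0,1]$ in $E_1$ |

In units of $1/3733$, we have $\lambda_1=10$, $\lambda_2=1$ and $w=11$. Let $\xi$ be $0.9$ times the weight at score $5$, minus $0.1$ times the weight at score $-5$. Let $W_j$ be the weight in $E_j$, including the test point, and put

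$$b_1=0.1W_1-2\xi,\qquad b_2=0.1W_2+\xi,\qquad b_3=0.1W_3+\xi.$$

In both cases below, $0<b_j<W_j$ for all $j$. By Lemma B.1, a test point in $E_j$ is then missed if the weight of $E_j$ at or above its score is less than $b_j$.

- Suppose the test point has score $1$ and lies in $E_2$. Then $(\xi,W_1)$ is $(9,182)$ or $(9.1,183)$, so $b_2\ge11.1>11$ and the point is missed. The same holds in $E_3$.
- Suppose the test point lies in $E_1$. With probability $0.9$, client 1 holds out a point of $B$. Then $\xi=0$ and $b_1=19.3$, so the nine largest scores of $E_1$ are missed.

The third group has total weight $223$. Its coverage is at most $1-(20+0.9\cdot9)/223<0.874$.

### 6.2 Demographic Attributes

Suppose the groups are the levels of several categorical attributes. Two attributes give a unimodular family, whatever their numbers of levels. Three binary attributes with all combinations present do not. Indexing atoms by attribute values, we have $\Phi_{110}=2\Phi_{111}+\Phi_{000}-\Phi_{101}-\Phi_{011}$. Proposition B.1, applied to the group where the first attribute equals $1$, gives an i.i.d. counterexample for every $\alpha<1/2$.

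## 7 Conclusion

Whether one test point can replace the unseen points of $K$ clients depends on the linear dependencies among the atoms. Under exchangeability, the replacement is sound exactly for unimodular families. Otherwise its price is the circuit imbalance, and ignoring that price can multiply the miscoverage by $K$.

Two gaps remain. The necessary inflation is determined only up to a factor $d$. For i.i.d. federations, we have not classified all families with $1<\kappa\le d$. Our negative results concern augmented quantile regression and do not exclude other procedures for families with large $\kappa$.

## References

- T. Aldirawi and W. Guo. Group-conditional conformal risk control: exact guarantees, limits, and overlapping extensions. arXiv:2611.10472, 2026.
- K. Bairaktari, J. Wu and Z. S. Wu. Kandinsky conformal prediction. *ICML*, 2025.
- R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.
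- A. Bhattacharyya and R. F. Barber. Group-weighted conformal prediction. arXiv:2401.17452, 2024.
- W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 1986.
- D. Dadush, S. Huiberts, B. Natura and L. A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *STOC*, 2020.
- T. Dunning and O. Ertl. Computing extremely accurate quantiles using t-digests. arXiv:1902.04023, 2019.
- F. Ekbatani, B. Natura and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.
- I. Gibbs, J. J. Cherian and E. J. Candès. Conformal prediction with conditional guarantees. *JRSS B*, 2025.
- F. Granot and A. F. Veinott. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 1985.
- I. Heller. On linear systems with integral valued solutions. *Pacific Journal of Mathematics*, 1957.
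- C. Lu, Y. Yu, S. P. Karimireddy, M. I. Jordan and R. Raskar. Federated conformal predictors for distributed uncertainty quantification. *ICML*, 2023.
- R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- A. Schrijver. *Combinatorial Optimization*. Springer, 2003.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- H. Wen, O. Simeone and H. Xing. Efficient federated conformal prediction with group-conditional guarantee. arXiv:2603.14198, 2026.

# Supplementary Material

## A Proofs of the Coverage Guarantees

### A.1 Proof of Lemma 4.1

**Step 1: A direction with bounded entries.** Let $h\in V$ satisfy $h_A>0$. We claim that some $v\in V$ satisfies

$$v_A=1,\qquad |v_B|\le\kappa\ \text{ for all }B,\qquad v_Bh_B>0\ \text{ whenever }v_B\ne0. \tag{5}$$

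This is a standard property of elementary vectors (Rockafellar, 1969), and we include a proof.

Consider the vectors $v\in V$ with $v_A=1$ whose entries $v_B$ are all either zero or of the same sign as $h_B$. They form a polyhedron that contains $h/h_A$ and contains no line. Let $v$ be a vertex, and let $\mathcal Z=\{B:v_B=0\}$.

No nonzero element of $V$ vanishes on $\mathcal Z\cup\{A\}$, since we could otherwise perturb $v$ by it in both directions. Hence the membership vectors of $\mathcal Z\cup\{A\}$ span all membership vectors. Since $v_A=1$, the vector $\Phi_A$ is not spanned by those of $\mathcal Z$. Choose a basis consisting of $\Phi_A$ and vectors from $\mathcal Z$. Then $v_B$ is the coefficient of $\Phi_A$ in the expansion of $\Phi_B$, so $|v_B|\le\kappa$.

**Step 2: Monotonicity within an atom.** Let $\theta$ be a fit for the first augmented sample and $\eta'$ a multiplier for the second. Put

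$$F_B=\sum_{i\in\mathcal S:A_i=B}w_i\eta_i,\qquad \Delta_B=\sup_\tau|\psi_B(\tau)-\psi'_B(\tau)|,$$

and define $F'_B$ likewise from $\mathcal S'$ and $\eta'$. By (2), $\psi_B(\theta_B)\le F_B\le\psi_B(\theta_B-)$, and the same holds with primes. These functions are nonincreasing, so

$$\theta_B>\theta'_B\ \Rightarrow\ F_B-F'_B\le\Delta_B,\qquad\qquad\theta_B<\theta'_B\ \Rightarrow\ F'_B-F_B\le\Delta_B. \tag{6}$$

For any $v\in V$ with $v_A=1$, the two balance equations in (2) give

$$w\eta'_0-a\eta_0=\sum_Bv_B(F_B-F'_B). \tag{7}$$

**Step 3: Part (a).** Suppose $s>\theta'_A$ and $u_0<1$. Then $\eta'_0=1-\alpha$ and $\theta_A\ge s>\theta'_A$. Apply (5) to $h=\theta-\theta'$. By (6), the right side of (7) is at most $\kappa\Delta$. The left side exceeds $(1-\alpha)(w-a)\ge\kappa\Delta$, which is a contradiction.

**Step 4: Part (b).** Call the sum $T$, and assume $T>0$. Some point of $A$ with score below $s$ has $u_i>0$, so $\theta_A<s\le\theta'_A$. Hence $\eta_0=1-\alpha$ and $F_A=\psi_A(s-)+T$. Also,

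$$F'_A\le\psi'_A(s-)\le\psi_A(s-)+\Delta_A.$$

Apply (5) to $h=\theta'-\theta$, and use (6) for $B\ne A$. The right side of (7) is at least $T-\kappa\Delta$, while the left side is at most $(1-\alpha)(w-a)$. The claim follows. ∎

### A.2 Proof of Theorem 4.1(i) and the Upper Bound in Theorem 4.2

Let $\mathcal D^{i,k}$ be the calibration set obtained by exchanging $Z_{i,k}$ with the held-out point of client $k$. Let $I_{i,k}$ indicate that the rule, calibrated on $\mathcal D^{i,k}$, misses $Z_{i,k}$. By exchangeability,

$$\mathbb P(Y\notin\mathcal C(X),X\in G)=\mathbb E\sum_k\sum_{i=1}^{n_k+1}\lambda_k\,I_{i,k}\,\mathbf 1\{X_{i,k}\in G\}. \tag{8}$$

**Theorem 4.1(i).** Fix a multiplier for the entire array, with weights $\lambda_k$. Let $\mathcal S$ be the array without $Z_{i,k}$, and let $\mathcal S'=\mathcal D^{i,k}$. These differ by the held-out points of the other clients, so we may take $\Delta=(1-\alpha)(\Lambda-\lambda_k)$.

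Since $t\Lambda-\lambda_k\ge\kappa(\Lambda-\lambda_k)$, Lemma 4.1(a) gives $I_{i,k}\le u_{i,k}$. By (3), the sum in (8) is at most $\alpha$ times the weight of the array in $G$. That weight has mean $p_G$.

**Theorem 4.2.** For each $k$, fix a multiplier for $\mathcal D$ together with the held-out point of client $k$ only. Lemma 4.1(a), with $\Delta=0$ and $w\ge\lambda_k$, gives $I_{i,k}\le u_{i,k}$. By (3), the terms of client $k$ contribute at most $\alpha p_G$ to (8). Summing over $k$ gives $K\alpha p_G$. ∎

### A.3 Proof of Theorem 5.1

By exchangeability, (8) also holds with $\nu_k$ in place of $\lambda_k$ and with $i\le n_k$. Fix a multiplier for $\mathcal D$, with weights $\nu_k$.

Let $\mathcal S$ be $\mathcal D$ without $Z_{i,k}$, and let $\mathcal S'$ be the coreset of $\mathcal D^{i,k}$. Their distance is at most $(1-\alpha)\nu_k+\varepsilon$, so Lemma 4.1 applies with $a=\nu_k$. Part (a) gives $I_{i,k}\le u_{i,k}$. The weight of $\mathcal D$ in $G$ has mean $p_G$, so (3) proves validity.

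For the upper bound, fix an atom $A\subseteq G$. Among its points with $I_{i,k}=0$, if there are any, take the one with the largest score. By part (b), the points of $A$ up to and including this one satisfy

$$\sum\nu_lu_{j,l}\le2(1-\alpha)(w-\nu_k)+\nu_k\le2w.$$

All points of $A$ with larger scores have $I_{j,l}=1$. Therefore $\sum_A\nu_lI_{j,l}\ge\sum_A\nu_lu_{j,l}-2w$. Sum over $A\in\mathcal A_G$, apply (3), and take expectations. The probability in (1) is then at least $\alpha p_G-2w|\mathcal A_G|$. ∎

## B Proofs of the Lower Bounds

### B.1 Important Lemmas

All constructions place their data on *basis atoms* $E_1,\dots,E_r$ with linearly independent membership vectors, and on *source atoms* whose membership vectors lie in the span of these. Each atom used has a coefficient vector $c\in\mathbb R^r$ in this basis. Let $\Gamma\ge1$ be the largest absolute coefficient, and fix $H$ larger than every $\|c\|_1$.

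There are two kinds of points.

- An *inner* point lies in a basis atom and has a score in $[0,1]$. Its *force* is $0$.
- A *far* point is either *high*, with score $H$ and force $(1-\alpha)c$, or *low*, with score $-H$ and force $-\alpha c$.

For a weighted sample, let $R\in\mathbb R^r$ be the weighted sum of the forces. Let $W_j$ be the weight of the inner points in $E_j$, and put $b_j=\alpha W_j-R_j$.

**Lemma B.1 (Decoupling).** *Suppose that $0<b_j<W_j$ for all $j$. Then every high point lies strictly above every fit. So does any inner point of $E_j$ for which the inner weight of $E_j$ at or above its score is less than $b_j$.*

*Proof.* Set $u=1$ on high points and $u=0$ on low points. In each $E_j$, assign values $u_i\in[0,1]$ to the inner points greedily, from the largest score down, until $\sum w_iu_i=b_j$. The balance equation in (2) then holds.

By linear independence, some $\theta\in V$ takes on each $E_j$ the smallest inner score with $u_i>0$. This $\theta$ has absolute value less than $H$ on all atoms used. So (2) holds, and we have a multiplier.

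Each $E_j$ contains an inner point with $u_i>0$ and one with $u_i<1$. Every fit therefore takes values in $[0,1]$ on the basis atoms, which proves the first claim. For the second, some inner point of $E_j$ with a strictly smaller score has $u_i>0$, and every fit is at most that score. ∎

Now consider GC-FCP$(t)$ and a group $G$. Suppose that, for each $E_j\subseteq G$, all inner points of $E_j$ belong to one client $k(j)$ and have distinct scores. Let $N_j$ be their number in the whole array.

Let $\rho_l\in\mathbb R^r$ be the mean force of one point of client $l$. Let $R^{(k)}$ be the $\lambda$-weighted force of $\mathcal D$ together with the held-out point of client $k$. For $k=k(j)$, define

$$\zeta_j=\alpha N_j-\frac{R^{(k)}_j+(1-\alpha)(w-\lambda_k)}{\lambda_k},\qquad\omega_j=\mathbb E\big[\zeta_j+1-\lceil\zeta_j\rceil\big]\in(0,1].$$

Finally, let $\Omega$ be the event that the hypothesis of Lemma B.1 holds for the augmented sample, whichever points are held out and whichever of them is tested.

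**Lemma B.2 (Excess miscoverage).** *In this setting,*

$$\mathbb P(Y\notin\mathcal C(X),X\in G)-\alpha p_G\ \ge\sum_{j:E_j\subseteq G}\Big[\sum_{l\ne k(j)}\lambda_l\rho_{l,j}-(1-\alpha)(w-\lambda_{k(j)})-\lambda_{k(j)}\omega_j\Big]-3d\,\Gamma\,\mathbb P(\Omega^c).$$

*Proof.* Let $k=k(j)$, and let the test point be the $\ell$-th largest inner point of $E_j$. On $\Omega$, Lemma B.1 shows that it is missed if

$$\lambda_k(\ell-1)+w<\alpha\big(\lambda_k(N_j-1)+w\big)-R^{(k)}_j,$$

which is the condition $\ell<\zeta_j$. The inequality $b_j<W_j$ gives $\zeta_j<N_j$, so at least $\lceil\zeta_j\rceil-1$ ranks are missed.

We always have $\lambda_k\zeta_j\le1+\Gamma$. By (8), the inner points of $E_j$ therefore contribute at least

$$\lambda_k\mathbb E\zeta_j-\lambda_k\omega_j-(1+\Gamma)\mathbb P(\Omega^c).$$

High test points contribute at least $\mathbb P(\text{high},X\in G)-\mathbb P(\Omega^c)$.

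It remains to compute the means. First, $\lambda_k\mathbb EN_j$ is the probability that the test point is inner in $E_j$. Second,

$$\mathbb ER^{(k)}=\sum_l\pi_l\rho_l-\sum_{l\ne k}\lambda_l\rho_l.$$

Third, coordinate $G$ of the expansion of an atom $B$ reads $\sum_{j:E_j\subseteq G}c_j=\mathbf 1\{B\subseteq G\}$. Hence

$$\sum_{j:E_j\subseteq G}\sum_l\pi_l\rho_{l,j}=\mathbb P(\text{high},X\in G)-\alpha\,\mathbb P(\text{far},X\in G).$$

Adding the contributions and using $r\le d$ proves the lemma. ∎

### B.2 Proof of Theorem 4.1(ii)–(iv)

**Proposition B.1.** *Let $\Phi_B=\sum_jc_j\Phi_{E_j}$, where the $\Phi_{E_j}$ are linearly independent and $B$ is not among the $E_j$. Fix $G$ and $t\ge1$. Partition $\{j:E_j\subseteq G\}$ into sets $J$ and $I$, and put*

$$\Psi=(1-\alpha)\Big[\sum_{j\in J}(c_j-t)-(t-1)|I|\Big].$$

*If $\Psi>0$, then GC-FCP$(t)$ is invalid for an exchangeable federation of two independent clients. If $\Psi>|I|/2$, it is invalid for an i.i.d. federation of two clients.*

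*Proof.* **Step 1: The clients.** Fix a large integer $m$. In the exchangeable version, client 1 shuffles a list of $m^2$ high points in $B$ and $m$ inner points with distinct scores in each $E_j$, $j\in I$. Thus $n_1+1=m^2+m|I|$. In the i.i.d. version, it draws $n_1+1$ points independently in these proportions, with uniform inner scores. Let $N_B$ count its points in $B$.

Client 2 is i.i.d. with law proportional to the following finite measure $\mu$.

- Each $E_j$ with $j\notin I$ has inner mass $Q=2\Gamma(n_1+1+t)/\alpha$, with uniform scores.
- Each $E_j$ with $j\in I$ has far mass, high or low as needed, whose total force in coordinate $j$ is
$$f_j=\alpha m-(1-\alpha)c_jm^2-m/2+\varphi_j.$$
The number $\varphi_j\in[0,1]$ is chosen in Step 3.

Take $\pi_1:\pi_2=(n_1+1):|\mu|$, and measure weights in units of $\lambda_1$. The total weight is $O(m^2)$. Let $n_2\to\infty$ with $m$ fixed. Then $\lambda_2\to0$, $w\to t$, and the weighted counts of client 2 converge in probability to the masses of $\mu$.

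**Step 2: The event $\Omega$.** For $j\notin I$, the choice of $Q$ gives $|R_j|<\alpha W_j$ in the limit. This implies $0<b_j<W_j$, because $\alpha\le1/2$. For $j\in I$, we have $W_j=N_j+O(1)$ and

$$b_j=m/2+\alpha(N_j-m)-(1-\alpha)c_j(N_B-m^2)+O(1).$$

By Chernoff's bound, with probability at least $1-2de^{-\sqrt m/3}$, we have $|N_j-m|\le m^{3/4}$ for all $j\in I$. On that event, $|N_B-m^2|\le dm^{3/4}$, and so $0<b_j<W_j$ for large $m$. In our units, the last term of Lemma B.2 is therefore $O(m^2e^{-\sqrt m/3})$ after $n_2\to\infty$.

**Step 3: Rounding.** For $j\in I$, the variable $\zeta_j$ converges in probability to

$$\zeta_j^\infty=\alpha N_j-(1-\alpha)c_jN_B-f_j-(1-\alpha)(t-1),$$

which takes finitely many values. The function $\zeta\mapsto\zeta+1-\lceil\zeta\rceil$ has period $1$, has mean $1/2$, and is continuous off the integers.

In the exchangeable version, $\zeta^\infty_j$ is constant, so we can choose $\varphi_j$ to make $\lim\omega_j$ as small as we wish. In the i.i.d. version, averaging over $\varphi_j$ yields a choice for which $\zeta_j^\infty$ is never an integer and $\lim\omega_j\le1/2$.

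**Step 4: Conclusion.** We have $\rho_{1,j}=(1-\alpha)qc_j$, where $q=m^2/(n_1+1)\to1$ as $m\to\infty$. As $n_2\to\infty$, the bracket in Lemma B.2 tends to $(1-\alpha)(qc_j-t)$ for $j\in J$. It tends to $-(1-\alpha)(t-1)-\lim\omega_j$ for $j\in I$. For large $m$, the total is positive under either hypothesis. ∎

A strict violation survives small perturbations in total variation. We may therefore also give every atom positive probability.

**Part (ii).** Take an expansion with a coefficient of modulus greater than $1$, and drop its zero terms. This gives a minimal dependency $\sum_Az_A\Phi_A=0$ in which the $|z_A|$ are not all equal.

Both signs occur, because membership vectors are nonnegative and nonzero. Hence some pair of atoms $A,B$ has $z_Az_B<0$ and $|z_A|>|z_B|$. Solving for $\Phi_B$ gives an expansion in which the coefficient of $\Phi_A$ exceeds $1$. Choose a group $G\supseteq A$, and let $J$ consist of $A$ alone. At $t=1$ we obtain $\Psi>0$.

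**Part (iii).** Take an expansion with $|c_1|=\kappa$ and a group $G\supseteq E_1$. Let $J$ index the positive coefficients within $G$. Since $\sum_{j:E_j\subseteq G}c_j\in\{0,1\}$, we have $\sum_{j\in J}c_j\ge\kappa$, whatever the sign of $c_1$. Using $1/2\le1-\alpha$ and $|I|+|J|\le d$, we obtain

$$\Psi-|I|/2\ge(1-\alpha)(\kappa-td)>0.$$

**Part (iv).** Use (4) and the first group, with $J=\{111\}$ and $I=\{101\}$. Then $\Psi=1-\alpha>1/2$. ∎

### B.3 Proof of the Lower Bound in Theorem 4.2

**Step 1: An amplifying family.** Let $M=2^L$. We define $\mathcal X$ as a finite set. For each $k=2,\dots,K$, introduce elements $P_0,\dots,P_L$, together with $U_l,U'_l$ for $0\le l<L$. Introduce the groups

$$\{P_l,U_l\},\qquad\{P_l,U'_l\},\qquad\{U_l,U'_l,P_{l+1}\}\qquad(0\le l<L).$$

In the $k$-th chain, write $B_k=P_0$ and $A_k=P_L$. Finally, add one element $A_1$ and the group $G=\{A_1,\dots,A_K\}$. There are $3L(K-1)+1$ groups.

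A vector $z$ satisfies $\sum_Ez_E\Phi_E=0$ exactly when it sums to zero over every group. This means that

$$z_{U_l}=z_{U_l'}=-z_{P_l},\qquad z_{P_{l+1}}=2z_{P_l},\qquad z_{A_1}=-\sum_{k\ge2}z_{A_k}.$$

The values $z_{B_k}$ are free and determine all the others. So the $B_k$ can serve as source atoms and all other elements as basis atoms, with

$$\Phi_{B_k}=M\Phi_{A_1}-M\Phi_{A_k}+(\text{auxiliary terms}). \tag{9}$$

Here the *auxiliary* atoms are the basis atoms outside $G$. Those of the $k$-th chain have nonzero integer coefficients in (9), with moduli summing to at most $3M$.

**Step 2: The clients.** Fix $\gamma\in(\alpha,\min\{1,K\alpha\})$, and put

$$\sigma=\frac{K\alpha-\gamma}{K-1}\in(0,\alpha),\qquad m=\Big\lceil\frac{(1-\alpha)M}{\gamma-\sigma}\Big\rceil.$$

The clients are independent. Client $k\ge2$ shuffles $m$ inner points with distinct scores in $A_k$ and $N\ge2$ high points in $B_k$.

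Client 1 is i.i.d. with law proportional to a measure $\mu$. This measure has inner mass $m$ in $A_1$ and inner mass $Q$ in each auxiliary atom, both with uniform scores. It also has low mass $h$ in each $B_k$, where

$$(1-\alpha)(N-1)-\alpha h=-(\alpha-\sigma)m/M.$$

Take $\pi_1:\pi_2:\dots:\pi_K=|\mu|:(m+N):\dots:(m+N)$, and measure weights in units of $\lambda_2$. Let $n_1\to\infty$, so that $w\to t(K-1)$. Choose $Q$ large enough, given $M$ and $N$, that $|R_j|<\alpha W_j$ on all auxiliary atoms.

**Step 3: Miscoverage.** Condition on the test point lying in $A_k$, for some $k\in[K]$. With probability at least $1-Km/N$, every client $l\ge2$ other than $k$ holds out a high point. We work on this event. All $O(1)$ terms below are uniform in $M$ and $N$.

If $k=1$, each $B_l$ contains $N-1$ high points. By (9) and the choice of $h$,

$$b_{A_l}=\sigma m+O(1)\quad(l\ge2),\qquad b_{A_1}=\alpha m+(K-1)(\alpha-\sigma)m+O(1)=\gamma m+O(1).$$

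If $k\ge2$, then $B_k$ contains one more high point. This moves $(1-\alpha)M=(\gamma-\sigma)m+O(1)$ from $b_{A_1}$ to $b_{A_k}$.

In either case, the atom of the test point has $b=\gamma m+O(1)$, the other atoms of $G$ have $b=\sigma m+O(1)$, and all of them have $W=m+O(1)$. Lemma B.1 applies for large $M$. The rank of the test point within its atom is uniform, so it is missed with probability at least $\gamma-O(1/m)$.

Let $N\to\infty$, then $M\to\infty$, and finally $\gamma\uparrow\min\{1,K\alpha\}$. ∎

### B.4 Proof of Theorem 4.3

Use the family of Appendix B.3 with $K=2$, and let $c$ be the coefficient vector in (9). Let $M$ be the largest power of two that is at most $(\alpha/40)\sqrt{N/\log N}$. Then $d=O(\log N)$ and $\Gamma=M$.

**Step 1: The clients.** A point of client 1 is inner in $A_1$ with probability $1/4$, and low in $B_2$ with probability $(1-\alpha)/2$. A point of client 2 is inner in $A_2$ with probability $1/4$, and high in $B_2$ with probability $\alpha/2$. Each client spreads its remaining probability over inner points of the auxiliary atoms, in proportion to $|c_j|$. Inner scores are uniform.

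Thus $p_G=1/4$. Both clients have weight $\lambda=1/(2N+2)$, and $w=2\lambda$. With $\rho_0=\alpha(1-\alpha)/2$, the mean forces are $\rho_1=-\rho_0c$ and $\rho_2=\rho_0c$.

**Step 2: The event $\Omega$.** We have $R=\lambda\xi c$ for a scalar $\xi$. Up to an error of at most $2$ from the held-out and test points, $\xi$ is a sum of $2N+2$ independent terms, each with range of length at most $1$ and with total mean zero. By Hoeffding's inequality, $|\xi|\le3\sqrt{N\log N}$ with probability $1-O(N^{-3})$.

Each basis atom has expected count at least $N|c_j|/(6M)\ge\sqrt N$. By Chernoff's bound, with probability $1-O(N^{-3})$, we have $W_j\ge\lambda N|c_j|/(12M)$ for all $j$. On these two events, the choice of $M$ gives $|R_j|<\alpha W_j$ for all $j$. Hence $\mathbb P(\Omega^c)=O(N^{-3})$.

**Step 3: Miscoverage.** By (9), $\rho_{2,A_1}=\rho_{1,A_2}=\rho_0M$. Each of the two brackets in Lemma B.2 is therefore at least $\lambda(\rho_0M-2)$, and

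$$\mathbb P(Y\notin\mathcal C(X),X\in G)-\alpha p_G\ \ge\ \frac{\rho_0M-2}{N+1}-O(dMN^{-3}).$$

Since $M\ge(\alpha/80)\sqrt{N/\log N}$, dividing by $p_G=1/4$ proves the theorem. ∎
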